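# Exact Equilibria in Adversarial Regression with Multiple Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

When one attacker manipulates test data against several linear regression models at once, the learners who choose those models play a game with one another. Tong et al. (2018) replaced this nonconvex game by a convex surrogate and proved that the surrogate has a unique, symmetric equilibrium. We analyze the original game. With $n$ learners, we identify three thresholds for a normalized attack cost $\Lambda$. If $\Lambda\ge 25n$, the equilibrium is unique. If $\Lambda>9$, then for every $n$ an equilibrium exists and all equilibria are symmetric. If $n\Lambda\to\infty$ in fixed dimension $d$, there are approximate equilibria with vanishing regret. Each threshold is optimal up to a constant factor. For unconstrained models we compute in polynomial time a profile with normalized regret $O((d+1/\Lambda)/n)$, and we prove that the rate $d/n$ is optimal. In contrast, the regret of the surrogate's equilibrium stays bounded away from zero on almost every unconstrained instance.

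## 1. Introduction

An attack on a deployed predictor is usually reused against many others. A malicious document, for instance, is written once and then scored by every organization that receives it. Each organization's model influences the attack, and through it the losses of the others.

Tong et al. (2018) formalized this interaction for linear regression as the *Multi-Learner Stackelberg Game*. The learners' costs in this game are nonconvex, so they passed to a surrogate game with convex costs. Their main theorem states that the surrogate has a unique Nash equilibrium, which is symmetric and solves a convex program. The two games are linked by a one-sided bound whose additive constant is not estimated. This leaves open whether the original game has an equilibrium, whether it is unique, and whether the surrogate's solution is even approximately stable.

We answer these questions in terms of one dimensionless parameter $\Lambda$, the price of manipulation divided by the scale of the data (Definition 2). Our first contribution is to prove existence, symmetry and uniqueness for the original game, over arbitrary compact convex action spaces. Our second is to construct approximate equilibria for every value of $\Lambda$, and to give algorithms. Our third is to show that each condition on $\Lambda$ has the optimal order.

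| Property of the original game | Holds whenever | Fails on an instance with |
|---|---|---|
| The equilibrium is unique | $\Lambda\ge25n$ (Theorem 2) | $\Lambda>n/800$ (Theorem 6) |
| Equilibria exist and all are symmetric | $\Lambda>9$ (Theorem 1) | $\Lambda$ a small constant, any $n$ (Theorem 7) |
| Normalized regret can be made $o(1)$, $d$ fixed | $n\Lambda\to\infty$ (Theorem 3) | $n\Lambda$ a small constant (Theorem 8) |

For unconstrained models and small constant $\Lambda$, the least attainable normalized regret has worst-case order $\min\{1,d/n\}$ for all large $d$ (Theorems 4 and 7). The surrogate's equilibrium generically does not have vanishing regret at all (Theorem 9).

**Related Work.** Stackelberg prediction games were introduced by Brückner and Scheffer (2011). For least squares with one learner and fully manipulated data, Bishop et al. (2020) solved the exact problem in polynomial time. Faster methods followed (Wang et al., 2021; 2022; Wei et al., 2026). With one learner the problem is an optimization problem, and no game among learners arises. For several learners, the closest work we know remains Tong et al. (2018), whose model and formula for the attacker's response we use.

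Narang et al. (2023) obtain unique Nash equilibria in multiplayer performative prediction from strong monotonicity, following Rosen (1965). Our Theorem 2 is a small-sensitivity result of a similar kind. Theorem 1 lies beyond that approach, because it covers games with several equilibria. Recent results on performative stability (Farina and Perdomo, 2026; Mahrous and Di Pietro, 2026) concern a different solution concept, in which a deviating learner ignores its own effect on the data.

Liu et al. (2023) construct approximate pure equilibria in nonconvex aggregative games where each player's influence vanishes as $n$ grows. In our game a single learner can move the attack by an amount independent of $n$, so their bound does not vanish. Harks et al. (2022) study approximate equilibria among several leaders facing one adversary, in congestion games.

We borrow three ideas. Evaluating a model against a frozen data distribution comes from performative prediction (Perdomo et al., 2020). Spreading points to make all leverages small comes from optimal design (Kiefer and Wolfowitz, 1960). Our polynomial-time algorithms rest on a theorem of Grigoriev and Pasechnik (2005).

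## 2. Model

We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_P^2=u^\top Pu$, and $\bar\beta=1-\beta$.

### 2.1 The Players

The data consist of features $X\in\mathbb R^{m\times d}$, labels $y\in\mathbb R^m$, and the attacker's targets $z\in\mathbb R^m$. Each learner $i\in\{1,\dots,n\}$ picks $\theta_i\in\Theta\subseteq\mathbb R^d$. The attacker sees these models and replaces $X$ by the matrix $W$ that minimizes
$$\sum_{j=1}^n\|W\theta_j-z\|^2+\lambda\|W-X\|_F^2 .$$
Test data are manipulated with probability $\beta$. The loss of a model $u$ against a fixed attack $W$ is therefore
$$f_W(u)=\beta\|Wu-y\|^2+\bar\beta\|Xu-y\|^2 .$$

**Lemma 1 (Attacker's Response; Tong et al., 2018).** *Let $S=\sum_j\theta_j$ and $A=\lambda I+\sum_j\theta_j\theta_j^\top$. The attacker's unique best response is $W=(\lambda X+zS^\top)A^{-1}$.*

*Proof.* The objective is strictly convex, and its first-order condition is
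$$\lambda(W-X)+\sum_j(W\theta_j-z)\theta_j^\top=0.\tag{1}$$
Solving for $W$ gives the formula. ∎

### 2.2 The Game among the Learners

At a profile $(\theta_1,\dots,\theta_n)$, learner $i$ pays $c_i=f_W(\theta_i)$, with $W$ given by Lemma 1. We assume the following throughout.

1. $n\ge2$, $\lambda>0$, $0<\beta<1$ and $y\neq0$.
2. The smallest eigenvalue $\mu$ of $H=X^\top X$ is positive.
3. $\Theta$ is nonempty, closed and convex, and it is compact or contains $0$.

**Definition 1 (Regret and Equilibrium).** The *regret* of a profile is
$$\max_i\Big[c_i(\theta_i,\theta_{-i})-\inf_{u\in\Theta}c_i(u,\theta_{-i})\Big].$$
An *equilibrium* is a profile with regret zero. A profile is *symmetric* if all $\theta_i$ coincide.

The attacker responds anew to each deviation. Our equilibria, together with $W$, are thus the Multi-Learner Stackelberg Equilibria of Tong et al.

**Definition 2 (Normalized Attack Cost).** Let $L=\|y\|$ if $0\in\Theta$, and $L=\|y\|+\|z-y\|+\max_{u\in\Theta}\|Xu-z\|$ otherwise. Set
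$$B=L+\sqrt\beta\,\|z-y\|,\qquad \Lambda=\frac{\bar\beta\lambda\mu}{B^2}.$$

The parameter $\Lambda$ does not depend on $n$, and it is unchanged when the sample is duplicated. Regret is naturally measured in units of $B^2$.

We call $\Theta$ *slack* if it contains $0$ and the ellipsoid $\{u:\bar\beta\|Xu-y\|^2\le4B^2\}$. Examples are $\mathbb R^d$ and all sufficiently large balls around the origin. The action $0$ always costs $\|y\|^2$, so a slack set contains every best response over $\mathbb R^d$. Regret in a slack set may therefore be computed using all deviations in $\mathbb R^d$.

## 3. Theoretical Analysis

We first describe unilateral deviations exactly. We then treat existence, uniqueness and approximate equilibria in turn.

### 3.1 The Cost of a Deviation

Fix a profile and a learner $i$. Let $A_{-i}$ and $S_{-i}$ omit learner $i$, and put
$$K=A_{-i}^{-1},\qquad M=(\lambda X+zS_{-i}^\top)K,\qquad q(u)=1+\|u\|_K^2 .$$
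Thus $M$ is the attack on the other $n-1$ learners. If learner $i$ plays $u$ and the attacker responds with $W'$, we write
$$s(u)=W'u-z,\qquad r(u)=W'u-y,\qquad c(u)=c_i(u,\theta_{-i}).$$

**Lemma 2.** *We have*
$$q(u)s(u)=Mu-z,\qquad M=W+s(\theta_i)\theta_i^\top K.\tag{2}$$
*The Jacobian of $s$ is $J(u)=(M-2s(u)u^\top K)/q(u)$. Moreover $\nabla c(\theta_i)=2G(\theta_i)$, where the following map is the same for all learners:*
$$G(u)=\beta\big(1-\|u\|_{A^{-1}}^2\big)W^\top(Wu-y)-\beta\langle Wu-y,Wu-z\rangle A^{-1}u+\bar\beta X^\top(Xu-y).$$

*Proof.* Lemma 1 gives $W'(A_{-i}+uu^\top)=MA_{-i}+zu^\top$, that is, $M=W'+s(u)u^\top K$. Multiplying by $u$ gives the first identity in (2), and taking $u=\theta_i$ gives the second. Differentiating the first gives $J$.

By the Sherman–Morrison formula, $K\theta_i/q(\theta_i)=A^{-1}\theta_i$ and $1/q(\theta_i)=1-\|\theta_i\|_{A^{-1}}^2$. Hence
$$J(\theta_i)=(1-\|\theta_i\|_{A^{-1}}^2)W-s(\theta_i)\theta_i^\top A^{-1}.$$
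Substitute this into $\nabla c(u)=2\beta J(u)^\top r(u)+2\bar\beta X^\top(Xu-y)$. ∎

The attack itself can be very large when $n$ is large. The next bounds do not depend on its size.

**Lemma 3.**

1. *Best responses exist and cost at most $L^2$. The attack $W$ on any profile satisfies $\min_\Theta f_W\le L^2$. Some profile has regret at most $L^2$.*
2. *If $f_V(u)\le L^2$ for some matrix $V$, then $\sqrt\beta\|Vu-y\|$, $\sqrt\beta\|Vu-z\|$ and $\sqrt{\bar\beta}\|Xu-y\|$ are at most $B$. Moreover, for $P\in\{K,A^{-1}\}$ and every $\delta\in\mathbb R^d$,*
$$\|u\|_P\le\frac2{\sqrt\Lambda},\qquad \|\delta\|_P\le\frac{\sqrt{\bar\beta}\,\|X\delta\|}{B\sqrt\Lambda}.\tag{3}$$

*Proof.* The functions $c$ and $f_W$ are continuous and dominate $\bar\beta\|Xu-y\|^2$, so their minima are attained. If $0\in\Theta$, the action $0$ proves part 1.

Otherwise, let $R_0=\max_\Theta\|Xu-z\|$. Comparing $M$ with $X$ in the attacker's objective gives $\sum_{j\ne i}\|M\theta_j-z\|^2\le(n-1)R_0^2$. Let $\phi$ be the mean of the other learners' models. By (2) and Jensen's inequality, $\|s(\phi)\|\le\|M\phi-z\|\le R_0$. Hence $c(\phi)\le(R_0+\|z-y\|)^2\le L^2$. The same comparison for all $n$ learners gives $f_W(S/n)\le L^2$. In particular, every symmetric profile costs at most $L^2$ in this case.

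The first three bounds in part 2 follow from the triangle inequality. The bound on $\delta$ follows from $P\preceq I/\lambda\preceq H/(\lambda\mu)$. It implies the bound on $u$, because $\sqrt{\bar\beta}\|Xu\|\le L+\|y\|\le2B$. ∎

All best responses therefore lie in the nonempty compact convex set
$$\mathcal C=\{u\in\Theta:\bar\beta\|Xu-y\|^2\le L^2\}.$$

### 3.2 Existence of Nash Equilibrium

In place of convexity, we show that a stationary point of moderate cost is a global minimizer.

**Lemma 4.** *Let $\Lambda>9$. Suppose that $a\in\Theta$ satisfies $c(a)\le L^2$ and $\nabla c(a)^\top(u-a)\ge0$ for all $u\in\Theta$. Then $a$ is the unique best response.*

*Proof.* Take $u=a+\delta\in\Theta$ with $\delta\ne0$. Put $\tau=q(a)/q(u)>0$ and $N=\sqrt{\bar\beta}\|X\delta\|>0$. By (2),
$$q(u)\big(s(u)-s(a)\big)=M\delta-\big(q(u)-q(a)\big)s(a)=q(a)J(a)\delta-\|\delta\|_K^2\,s(a).$$
Expand both squares in $c(u)$ and drop the nonnegative term $\beta\|s(u)-s(a)\|^2$. This gives
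$$c(u)-c(a)\ge\tau\nabla c(a)^\top\delta-2\beta\langle r(a),s(a)\rangle\frac{\|\delta\|_K^2}{q(u)}+2\bar\beta(1-\tau)\langle Xa-y,X\delta\rangle+N^2 .$$
The first term is nonnegative. By Lemma 3, the second is at least $-2N^2/\Lambda$. For the third, $t/(1+t^2)\le\frac12$ and (3) give
$$|1-\tau|=\frac{|\delta^\top K(u+a)|}{1+\|u\|_K^2}\le\|\delta\|_K\Big(\frac12+\|a\|_K\Big)\le\frac{N}{B\sqrt\Lambda}\Big(\frac12+\frac2{\sqrt\Lambda}\Big),$$
while $\bar\beta|\langle Xa-y,X\delta\rangle|\le BN$. Therefore
$$c(u)-c(a)\ge\Big(1-\frac1{\sqrt\Lambda}-\frac6\Lambda\Big)N^2>0.\qquad∎$$

**Theorem 1 (Existence and Symmetry).** *If $\Lambda>9$, then for every $n$ the game has an equilibrium, and every equilibrium is symmetric.*

*Proof.* Every best response meets the hypotheses of Lemma 4, so it is unique. By Berge's maximum theorem, the best response to $(\theta,\dots,\theta)$ is a continuous map from $\mathcal C$ to itself. Brouwer's theorem gives a fixed point, which is a symmetric equilibrium.

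Now suppose an equilibrium has $\delta=\theta_i-\theta_j\neq0$. Adding the first-order conditions of learners $i$ and $j$ gives
$$\delta^\top\big(G(\theta_i)-G(\theta_j)\big)\le0.\tag{4}$$
The convex function $f_W$ is at most $L^2$ at $\theta_i$ and $\theta_j$. Hence Lemma 3 applies at every point $u$ between them. Write $r=Wu-y$, $s=Wu-z$, $U=\sqrt\beta\|W\delta\|$ and $N=\sqrt{\bar\beta}\|X\delta\|$. Differentiating $G$ with $W$ and $A$ held fixed,
$$\begin{aligned}
\delta^\top DG(u)\delta&=(1-\|u\|_{A^{-1}}^2)U^2-\beta(u^\top A^{-1}\delta)\langle3r+s,W\delta\rangle-\beta\langle r,s\rangle\|\delta\|_{A^{-1}}^2+N^2\\
&\ge\Big(1-\frac4\Lambda\Big)U^2-\frac8\Lambda UN+\Big(1-\frac1\Lambda\Big)N^2\\
&\ge\Big(1-\frac8\Lambda\Big)U^2+\Big(1-\frac5\Lambda\Big)N^2>0 .
\end{aligned}$$
Integrating along the segment contradicts (4). ∎

### 3.3 Uniqueness of Nash Equilibrium

By Theorem 1, it suffices to study symmetric profiles $(\theta,\dots,\theta)$. At such a profile, put $\gamma=n\|\theta\|^2/(\lambda+n\|\theta\|^2)$. Then $A^{-1}\theta=(1-\gamma)\theta/\lambda$, and
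$$s=(1-\gamma)(X\theta-z),\qquad r=(1-\gamma)(X\theta-y)+\gamma(z-y).$$
By (1), $W=X-ns\theta^\top/\lambda$. Substituting into $G$ shows that each learner's gradient is $2F(\theta)$, where
$$F(\theta)=\beta\Big(1-\frac\gamma n\Big)X^\top r-\beta\,\frac{n+1-2\gamma}\lambda\,\langle r,s\rangle\,\theta+\bar\beta X^\top(X\theta-y).\tag{5}$$
Define $E(\theta)=F(\theta)-X^\top(X\theta-y)$ and
$$\Psi(\theta)=\arg\min_{u\in\mathcal C}\ \big\{\|Xu-y\|^2+2E(\theta)^\top u\big\}.$$

**Theorem 2 (Uniqueness).** *If $\Lambda\ge25n$, the game has exactly one equilibrium. It is symmetric, and its model is the fixed point of $\Psi$. The map $\Psi$ is a $0.85$-contraction of $\mathcal C$ in the norm $\|\cdot\|_H$.*

*Proof.* An equilibrium exists and all equilibria are symmetric. The model $\theta$ of any equilibrium lies in $\mathcal C$ and satisfies $F(\theta)^\top(u-\theta)\ge0$ for $u\in\mathcal C$, which says that $\Psi(\theta)=\theta$. It remains to prove contraction.

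The point $\Psi(\theta)$ is the $\|\cdot\|_H$-projection of $H^{-1}(X^\top y-E(\theta))$ onto $\mathcal C$. Let a dot denote the derivative at $\theta\in\mathcal C$ in a direction $\delta$ with $\|X\delta\|=1$. Since projections are nonexpansive, it suffices to show $\|\dot E\|_{H^{-1}}\le0.85$.

Put $\eta=n/\Lambda\le1/25$ and $R=B/\sqrt{\bar\beta}$, so that $\lambda\mu=\Lambda R^2$. On $\mathcal C$, each of $\sqrt\beta\|X\theta-z\|$, $\sqrt\beta\|r\|$ and $\sqrt\beta\|s\|$ is at most $R$. Also $\|\theta\|\le2R/\sqrt\mu$ and $\|\delta\|\le1/\sqrt\mu$. Consequently
$$\gamma\le4\eta,\qquad|\dot\gamma|\le\frac{2n\|\theta\|\|\delta\|}{\lambda}\le\frac{4\eta}R,\qquad\sqrt\beta\|\dot r\|=\sqrt\beta\|\dot s\|\le1+4\eta .$$
From (5),
$$-E=\beta X^\top\big[\gamma(X\theta-z)\big]+\frac\beta nX^\top[\gamma r]+\beta\,\frac{n+1-2\gamma}\lambda\langle r,s\rangle\theta .$$
We use $\|X^\top v\|_{H^{-1}}\le\|v\|$, $\|v\|_{H^{-1}}\le\|v\|/\sqrt\mu$, $n\ge2$ and $0\le n+1-2\gamma\le3n/2$.

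The derivative of the first term has norm at most $8\eta$. That of the second has norm at most $4\eta+8\eta^2$. In the third term, differentiating $\gamma$ contributes at most $16\eta/\Lambda\le8\eta^2$, differentiating $\langle r,s\rangle$ at most $6\eta(1+4\eta)$, and differentiating $\theta$ at most $1.5\eta$. The total is $19.5\eta+40\eta^2\le0.844$. ∎

### 3.4 Approximate Equilibria for Every Attack Cost

When $\Lambda$ is small, a learner can steer the attack by using a direction that nobody else uses. We prevent this by diversifying the models. The next lemma bounds the benefit of steering in terms of the *leverage* $h_i=\|\theta_i\|_{A^{-1}}^2$.

**Lemma 5.** *Suppose $h_i\le\frac12$ and $f_W(\theta_i)\le(L+B)^2$. Let $u$ be a best response of learner $i$, and put $k=\|u\|_K^2$. Then*
$$k\le\min\Big\{\frac4\Lambda,\ 2\|u\|_{A^{-1}}^2\Big\},\qquad\sqrt{f_W(u)}\le\sqrt{c(u)}+2B(k+h_i).$$

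*Proof.* Since $\theta_i\theta_i^\top\preceq h_iA$, we have $K\preceq2A^{-1}$. Together with (3), this bounds $k$. By (2),
$$Wu-y=r(u)+k\,s(u)-(\theta_i^\top Ku)\,s(\theta_i).$$
Here $\sqrt\beta\|s(u)\|\le B$, $\sqrt\beta\|s(\theta_i)\|\le2B$, and $|\theta_i^\top Ku|\le\sqrt{2h_ik}\le k/2+h_i$. Apply the triangle inequality to the vector $\big(\sqrt\beta(Wu-y),\sqrt{\bar\beta}(Xu-y)\big)$. ∎

**Theorem 3 (Approximate Equilibrium).** *For every $\Lambda>0$, some profile has regret at most $144B^2d/\sqrt{n\Lambda}$.*

*Proof.* Put $\zeta=2d/\sqrt n$ and $\eta=12B\zeta/\sqrt\Lambda$, so that the claimed bound is $6B\eta$. By Theorem 1 and Lemma 3, we may assume $\Lambda\le9$ and $\eta\le B$. Then $\eta\ge4B\zeta$ and $\zeta\le\frac14$.

For a profile with attack $W$, let $\varphi=\sqrt{f_W}$, which is convex. Let $\varphi_*=\min_\Theta\varphi\le L$ and
$$Z=\{u\in\Theta:\varphi(u)\le\varphi_*+\eta\}.$$
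This is a nonempty convex subset of the compact convex set $\Theta_0=\{u\in\Theta:\bar\beta\|Xu-y\|^2\le4B^2\}$. It depends continuously on the profile: its graph is closed, and by convexity each of its points is a limit of points where the inequality is strict.

Assign to each learner a signed coordinate vector $\omega_i$, using each of the $2d$ choices at least $\lfloor n/2d\rfloor\ge n/4d$ times. By the theorems of Berge and Kakutani, some profile in $\Theta_0^n$ satisfies
$$\theta_i\in\arg\max_{u\in Z}\ \omega_i^\top A^{-1/2}u\qquad\text{for all }i.$$

Fix this profile and any $u\in Z$. For each coordinate, choose the signed coordinate vector $\omega$ with $\omega^\top A^{-1/2}u\ge0$. At least $n/4d$ learners have $\omega^\top A^{-1/2}\theta_j\ge\omega^\top A^{-1/2}u$, whereas $\sum_j(\omega^\top A^{-1/2}\theta_j)^2\le1$. Thus $(\omega^\top A^{-1/2}u)^2\le4d/n$. Summing over coordinates gives $\|u\|_{A^{-1}}\le\zeta$ on $Z$. In particular $h_i\le\zeta^2$.

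We claim that every $u\in\Theta$ satisfies
$$\varphi(u)-\varphi_*\ge\frac{\eta}{2\zeta}\|u\|_{A^{-1}}-\frac\eta2.\tag{6}$$
For $u\in Z$, the right side is nonpositive. Otherwise, let $u_*$ minimize $\varphi$ on $\Theta$, and put $t=\eta/(\varphi(u)-\varphi_*)$. Then $u_*+t(u-u_*)\in Z$. Hence $\|u\|_{A^{-1}}\le\zeta+2\zeta/t$, which is (6).

Now let $u$ be a best response of learner $i$. The geometric mean of the two bounds on $k$ in Lemma 5 gives
$$2Bk\le\frac{6B}{\sqrt\Lambda}\|u\|_{A^{-1}}=\frac\eta{2\zeta}\|u\|_{A^{-1}}.$$
Lemma 5 and (6) then give $\sqrt{c(u)}\ge\varphi_*-\eta/2-2B\zeta^2\ge\varphi_*-\eta$. We also have $\sqrt{c(\theta_i)}\le\varphi_*+\eta\le2B$ and $\sqrt{c(u)}\le B$. Therefore $c(\theta_i)-c(u)\le2\eta\cdot3B$. ∎

When the constraint is slack, we can spread the models around an unconstrained minimizer, where spreading has only a second-order cost.

**Theorem 4 (Slack Action Spaces).** *If $\Theta$ is slack, then for every $\Lambda>0$ some profile has regret at most*
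$$C_\beta\,B^2\,\frac{d+1/\Lambda}{n},$$
*where $C_\beta$ depends only on $\beta$.*

*Proof.* By Theorem 1, assume $\Lambda\le9$. Put
$$C_0=\frac{33}{\beta\bar\beta},\qquad T=64C_0B^2,\qquad\kappa=\frac\Lambda{36}\le\frac14,\qquad\Delta=\frac{13T(d+1/\kappa)}n .$$
If $\Delta>B^2$, the zero profile has regret at most $\Delta$. So assume $\Delta\le B^2$, which implies $n\ge12d$.

*Step 1: a fixed point.* For $\theta,v\in\mathbb R^d$, let $b=\|z-X\theta\|\,v$ and
$$\Sigma=T(H+\kappa bb^\top)^{-1},\qquad A=\lambda I+\Sigma+n\theta\theta^\top,\qquad W=(\lambda X+nz\theta^\top)A^{-1}.$$
The map $(\theta,v)\mapsto(\arg\min_{\mathbb R^d}f_W,\ nA^{-1}\theta)$ is continuous. It sends $\mathcal C\times\{v:\|v\|\le n\max_{\mathcal C}\|u\|/\lambda\}$ into itself. By Brouwer's theorem, there is a pair with
$$\theta=\arg\min_{\mathbb R^d} f_W,\qquad v=nA^{-1}\theta.\tag{7}$$
Fix any such pair. Then $f_W(\theta)\le L^2$ and $f_W(\theta+\delta)=f_W(\theta)+Q(\delta)$, where $Q(\delta)=\beta\|W\delta\|^2+\bar\beta\|X\delta\|^2$.

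*Step 2: comparing quadratic forms.* Writing $\lambda I=A-\Sigma-n\theta\theta^\top$ gives
$$W\delta=X\delta-X\Sigma A^{-1}\delta+(z-X\theta)\,v^\top\delta .$$
Since $H\preceq T\Sigma^{-1}$ and $\Sigma\preceq A$,
$$\|X\Sigma A^{-1}\delta\|^2\le T\|\delta\|_{A^{-1}}^2\le\|X\delta\|^2+\kappa(b^\top\delta)^2.\tag{8}$$
Hence $\big|\,\|W\delta\|-|b^\top\delta|\,\big|\le2\|X\delta\|+\frac12|b^\top\delta|$. This gives both $\|W\delta\|\le2\|X\delta\|+\frac32|b^\top\delta|$ and $|b^\top\delta|\le2\|W\delta\|+4\|X\delta\|$. Therefore
$$\tfrac4{25}\,Q(\delta)\le\|X\delta\|^2+(b^\top\delta)^2\le C_0\,Q(\delta).\tag{9}$$

*Step 3: the profile.* Choose an orthonormal basis $o_1,\dots,o_d$ with $(o_l^\top\Sigma^{1/2}b)^2=b^\top\Sigma b/d$ for every $l$. Let $t=\lfloor n/2d\rfloor\ge n/4d$. Give each of the $2d$ offsets $\pm\Sigma^{1/2}o_l/\sqrt{2t}$ to $t$ learners, and give offset $0$ to the rest. Learner $i$, with offset $\xi_i$, plays $\theta_i=\theta+\xi_i$.

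We have $\sum_i\xi_i=0$ and $\sum_i\xi_i\xi_i^\top=\Sigma$. Thus $A$ and $W$ are the matrices of Lemma 1 for this profile. Using $\kappa\,b^\top\Sigma b\le T$,
$$\|X\xi_i\|^2\le\frac{2Td}n,\qquad(b^\top\xi_i)^2\le\frac{2T}{\kappa n},\qquad\|\xi_i\|_{A^{-1}}^2\le\frac{2d}n,\qquad\|\theta\|_{A^{-1}}^2\le\frac1n .$$
By (9), $c_i\le f_W(\theta)+\Delta\le L^2+B^2$, so $\theta_i\in\Theta$. Also $h_i\le6d/n\le\frac12$.

*Step 4: deviations.* Let $u=\theta+\delta$ be a best response of learner $i$. Squaring the bound of Lemma 5 gives
$$f_W(\theta)+Q(\delta)\le c(u)+8B^2(k+k^2+h_i).\tag{10}$$
By Lemma 5 and (8), $k\le k_1+k_2$, where
$$k_1=\frac4n+\frac{4\|X\delta\|^2}T,\qquad k_2=\frac{4\kappa(b^\top\delta)^2}T .$$
Both $u$ and $\theta$ lie in $\mathcal C$, so $\|X\delta\|^2\le4B^2/\bar\beta$ and $k_1\le1$. Since $k\le4/\Lambda$, it follows that $k^2\le k+4k_2/\Lambda$. Using $(2+4/\Lambda)\kappa\le1$ and (9),
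$$k+k^2\le2k_1+\Big(2+\frac4\Lambda\Big)k_2\le\frac8n+\frac{8C_0}{T}Q(\delta)=\frac8n+\frac{Q(\delta)}{8B^2}.$$
The terms $Q(\delta)$ now cancel in (10), leaving $c(u)\ge f_W(\theta)-112B^2d/n$. The regret is at most $\Delta+112B^2d/n$. ∎

## 4. Computing the Equilibrium

When $\Lambda\ge25n$, each learner can find the equilibrium on its own by iterating $\Psi$ from any point of $\mathcal C$. Each step minimizes a convex quadratic over $\mathcal C$. After $t$ steps, the error in $\|\cdot\|_H$ is at most $0.85^t\cdot2L/\sqrt{\bar\beta}$.

For smaller $\Lambda$, we use the following result.

**Lemma 6 (Grigoriev and Pasechnik, 2005, Theorem 1.2).** *Let $\mathcal Q$ be a list of $k$ integer polynomials of degree at most two in $N$ variables, and let $p$ be an integer polynomial of degree at most $D$ in $k$ variables. One can compute a point in every connected component of $\{x\in\mathbb R^N:p(\mathcal Q(x))=0\}$, in exact algebraic form, with $(DN)^{O(k)}$ arithmetic operations. All bit sizes are at most $(DN)^{O(k)}$ times that of the input.*

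**Theorem 5 (Polynomial-Time Computation).** *Let the data be rational, with $n$ written in binary.*

1. *Let $\Lambda>9$. Suppose $\Theta$ is $\mathbb R^d$, or is given by a fixed number of convex quadratic inequalities that have a strictly feasible point. Then the model of an equilibrium can be computed exactly in polynomial time.*
2. *Let $\Lambda\le9$ and let $\Theta$ be slack. Then a profile with the guarantee of Theorem 4 can be found in polynomial time. It is either the zero profile or is specified by an exact solution $(\theta,v)$ of (7).*

*Proof.* Consider a bounded number of equations of the form $\sum_jp_j(\mathcal Q(x))\,\ell_j(x)=0$. Here each sum has boundedly many terms, the $\ell_j$ are vector-valued affine maps, $\mathcal Q$ has bounded length, and the $p_j$ have bounded degree. The sum of the squared norms of the left sides is a polynomial of bounded degree in $\mathcal Q$ and the quadratics $\ell_j^\top\ell_{j'}$. So Lemma 6 solves any such system in polynomial time.

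For part 1, write $\Theta=\{u:\psi_l(u)\le0\text{ for all }l\}$. With scalar unknowns $\nu_l,\tau_l,\tau$, consider
$$F(\theta)+\sum_l\nu_l^2\nabla\psi_l(\theta)=0,\qquad\psi_l(\theta)+\tau_l^2=0,\qquad\nu_l\tau_l=0,\qquad c_1(\theta,\dots,\theta)+\tau^2=\|y\|^2 .$$
Omit the last equation if $0\notin\Theta$, since symmetric profiles then always cost at most $L^2$. Theorem 1 and the KKT conditions show that a solution exists. By Lemma 4, every solution is an equilibrium.

By (5), $F(\theta)$ is a combination of $H\theta$, $\theta$, $X^\top y$ and $X^\top z$. Its coefficients, like $c_1$, are rational functions of $\|\theta\|^2$, $\theta^\top H\theta$, $y^\top X\theta$ and $z^\top X\theta$. Multiplying by a fixed power of $\lambda+n\|\theta\|^2>0$ puts the system in the required form.

For part 2, first replace $B$ by a rational number in $[B,\frac32B]$ and redefine $\Lambda$ accordingly. The estimates in Theorem 4 use only $B\ge L+\sqrt\beta\|z-y\|$, and the bound $c_i\le L^2+B^2$ still places the models in the original slack ellipsoid. So this changes only $C_\beta$.

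Abbreviate $P=H+\kappa\|z-X\theta\|^2vv^\top$ and $r=\lambda Xv/n+(v^\top\theta)z-y$. With auxiliary vectors $v',a,a'$, consider
$$Pv'=Tv,\qquad\lambda v+v'+n(\theta^\top v)\theta=n\theta,$$
$$Pa'=Ta,\qquad\lambda a+a'+n(\theta^\top a)\theta=X^\top r,$$
$$\beta\big(\lambda a+(z^\top r)v\big)+\bar\beta X^\top(X\theta-y)=0 .$$
The first line says $Av=n\theta$, which gives $r=W\theta-y$. The second says $Aa=X^\top r$. The third then says $\nabla f_W(\theta)=0$. This system is therefore equivalent to (7), and it has the required form. ∎

## 5. Tightness Analysis

We now show that the orders of the three thresholds, and the rate $d/n$, cannot be improved. We then evaluate the surrogate's solution in the original game.

**Theorem 6 (Multiple Equilibria).** *For every $n\ge7200$, there is an instance with $\Lambda>n/800$ and at least three equilibria.*

*Proof.* Take $m=d=1$, $X=y=1$, $z=2$, $\beta=\frac1{10}$, $\lambda=n/400$, and any closed interval $\Theta\supseteq[0,1]$. Then $B^2=(1+10^{-1/2})^2<1.8$, so $\Lambda>n/800\ge9$. Here
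$$\gamma=\frac{400\theta^2}{1+400\theta^2},\qquad s=(1-\gamma)(\theta-2),\qquad r=s+1,$$
$$F(\theta)=\frac r{10}\Big[1-\frac\gamma n-400\,s\theta\,\frac{n+1-2\gamma}n\Big]+\frac9{10}(\theta-1).$$

- At $\theta=0$, $F=-1$.
- At $\theta=0.1$, $r=0.62$ and the bracket equals $16.2-9.92/n$, so $F>0$.
- At $\theta=0.5$, $r\in(0,1)$ and the bracket lies in $(0,4)$, so $F<0$.
- At $\theta=1$, both $r$ and the bracket are positive, so $F>0$.

Thus $F$ has at least three zeros in $(0,1)$. On that interval $|r|\le1$, so the cost is at most $1=L^2$. By Lemma 4, each zero is an equilibrium. ∎

The remaining proofs use deviations to multiples of the other learners' mean. Define
$$\bar\theta=\frac Sn,\qquad v=A^{-1}S,\qquad\rho=n-S^\top v,$$
$$\phi_i=\frac{S_{-i}}{n-1},\qquad v_i=A_{-i}^{-1}S_{-i},\qquad g_i=v_i^\top\phi_i,\qquad\rho_i=(n-1)(1-g_i).$$

**Lemma 7.** *We have $\lambda\|v\|^2\le\rho\le n$ and $\lambda\|v_i\|^2\le\rho_i\le n-1$, so $g_i\in[0,1]$. Also $\rho-\rho_i\ge\lambda\|v-v_i\|^2$. For learner $i$ and every $\alpha\in\mathbb R$,*
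$$W\bar\theta-z=\frac{\lambda Xv-\rho z}n,\qquad s(\alpha\phi_i)=\frac{\alpha\lambda Xv_i+(n-1)(\alpha g_i-1)z}{n-1+\alpha^2g_i}.\tag{11}$$

*Proof.* The quadratic $w\mapsto\sum_j(1-w^\top\theta_j)^2+\lambda\|w\|^2$ has minimizer $v$, minimum $\rho$, and value $n$ at $0$. Omitting $j=i$ gives the smaller quadratic $\rho_i+\|w-v_i\|_{A_{-i}}^2$, which has value $n-1$ at $0$. This proves the inequalities.

The formulas follow from (2), together with $W=\lambda XA^{-1}+zv^\top$, $M=\lambda XK+zv_i^\top$ and $K\phi_i=v_i/(n-1)$. ∎

**Theorem 7 (Nonexistence and the Rate $d/n$).** *For each $\beta\in(0,1)$ there is $\epsilon_\beta>0$ with the following property. Let $X=I_d$, $\|y\|=1$, $z=y/2$, and let $\Theta$ be slack. If $d\ge1/\epsilon_\beta$ and $\lambda\le\epsilon_\beta$, then for every $n\ge2$, every profile has regret greater than $\epsilon_\beta\min\{1,d/n\}$.*

In this instance $1\le B\le\frac32$ and $\Lambda=\bar\beta\lambda/B^2$. Hence equilibria can fail to exist at a constant value of $\Lambda$, for every $n$. Theorem 4, combined with the trivial bound $B^2$, is tight whenever $\Lambda$ lies between $1/d$ and a small constant.

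*Proof.* Suppose the claim fails. Then there is a sequence of instances and profiles, with regret $\varepsilon$, along which
$$d\to\infty,\qquad\lambda\to0,\qquad\varepsilon\to0,\qquad n\varepsilon/d\to0 .$$
Asymptotic notation refers to this sequence and is uniform in $i$. Since $c_i\le1+\varepsilon$, all models have bounded norm. Let $\Gamma=\sum_j(\theta_j-\bar\theta)(\theta_j-\bar\theta)^\top$. By (11) and $y=2z$,
$$\bar r:=W\bar\theta-y=\frac{\lambda v}n-\Big(1+\frac\rho n\Big)z .$$
Jensen's inequality and the identity $\phi_i=\bar\theta-(\theta_i-\bar\theta)/(n-1)$ give
$$\sum_ic_i\ge n\beta\|\bar r\|^2+\bar\beta\sum_i\|\phi_i-y\|^2+\bar\beta\Big(1-\frac1{(n-1)^2}\Big)\operatorname{tr}\Gamma.\tag{12}$$

*Step 1: the models are concentrated.* Put $r_i'=\lambda v_i/n-(1+\rho_i/n)z$. By (11),
$$r(\phi_i)=\frac{\lambda v_i-\rho_iz}{n-1+g_i}-z=r_i'+O(1/n).$$
Let $D_i=\rho-\rho_i\ge0$. Lemma 7 gives $\|\lambda(v_i-v)\|\le\sqrt{\lambda D_i}$ and
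$$r_i'+\bar r=-\Big(2+\frac{\rho+\rho_i}n\Big)z+O(\sqrt\lambda).$$
Eventually this vector has norm at most $3$, and its inner product with $z$ is at most $-\frac14$. Therefore
$$\|r_i'\|^2-\|\bar r\|^2=\frac{\langle\lambda(v_i-v)+D_iz,\ r_i'+\bar r\rangle}n\le\frac{3\sqrt{\lambda D_i}-D_i/4}n\le\frac{9\lambda}n .$$
The deviation to $\phi_i$ now shows that
$$c_i\le\beta\|\bar r\|^2+\bar\beta\|\phi_i-y\|^2+\varepsilon+O(1/n).$$
Summing and comparing with (12) gives $\operatorname{tr}\Gamma=O(1+n\varepsilon)$ when $n\ge3$. For $n=2$, this holds by boundedness. Hence $\operatorname{tr}\Gamma=o(d)$.

*Step 2: a deviation in an unused direction.* We have $\rho/n\ge\rho_i/n\ge(1-g_i)/2$ for every $i$. By (12), we can therefore choose $i$ with
$$c_i\ge\frac\beta4\Big(1+\frac{1-g_i}2\Big)^2+\bar\beta\|\phi_i-y\|^2-o(1).\tag{13}$$
There is a unit vector $\xi$, orthogonal to $\bar\theta$, $\phi_i$ and $v_i$, with $\xi^\top\Gamma\xi\le\operatorname{tr}\Gamma/(d-3)$. Thus $a:=\xi^\top A\xi=\lambda+\xi^\top\Gamma\xi\to0$.

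Fix $\alpha\in\mathbb R$ and let $u=\alpha\phi_i+a^{1/4}\xi$. By Cauchy–Schwarz,
$$\|u\|_K^2\ge\frac{(\xi^\top u)^2}{\xi^\top A_{-i}\xi}\ge a^{-1/2}\to\infty.$$
Meanwhile $Mu-z=\lambda Ku+(\alpha g_i-1)z$ stays bounded. So $s(u)\to0$ by (2), and
$$c_i\le\frac\beta4+\bar\beta\|\alpha\phi_i-y\|^2+o(1).$$
Compare this with (13). Taking $\alpha=1$ shows that $g_i\to1$. Taking $\alpha=1+t$ shows that $2t\langle\phi_i,\phi_i-y\rangle+t^2\|\phi_i\|^2\ge-o(1)$ for every fixed real $t$. Hence $\langle\phi_i,\phi_i-y\rangle\to0$.

*Step 3: scaling up is profitable.* Fix $t\in(0,1]$. By (11) and $g_i\to1$,
$$s\big((1+t)\phi_i\big)=\frac{t}{1+(1+t)^2/(n-1)}\,z+o(1).$$
The coefficient of $z$ lies in $[t/5,t]$. Since $r=s-z$,
$$c\big((1+t)\phi_i\big)\le\frac\beta4-\frac{\beta t}{20}+\bar\beta\|\phi_i-y\|^2+t^2\|\phi_i\|^2+o(1).$$
For a small fixed $t$, this is below the right side of (13) by a positive constant. That contradicts $\varepsilon\to0$. ∎

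**Theorem 8 (No Approximate Equilibrium).** *Let $m=d=1$, $X=y=1$, $z=2$, $\beta=\frac13$ and $\Theta=[0,1]$, so that $\Lambda$ is a fixed multiple of $\lambda$. There is $\epsilon_0>0$ such that, for all $n\ge2$ and $\lambda\le\epsilon_0/n$, every profile has regret greater than $\epsilon_0$.*

*Proof.* A learner who plays $u$ and predicts $p$ on the attacked data has $3c=(p-1)^2+2(u-1)^2$. Suppose there is a sequence with $n\lambda\to0$ and regret tending to $0$. Passing to a subsequence, $A/\lambda$ is either bounded or tends to infinity.

If $A/\lambda$ is bounded, then $A\to0$ and $S\le\sqrt{nA}\to0$. Hence $3c_1\ge2-o(1)$. Deviating to $u=1$ gives $p\to2$ and $3c\to1$, a contradiction.

Now let $A/\lambda\to\infty$. Learner $j$ predicts $2\theta_jS/A+\lambda\theta_j/A$, and the second term is at most $\sqrt\lambda$. Also,
$$\frac1n\sum_j\Big(\frac{2\theta_jS}A-1\Big)^2=1-\frac{4\lambda S^2}{nA^2}\ge1-\frac{4\lambda}A\to1.$$
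By Jensen's inequality, $\sum_j(\theta_j-1)^2\ge\sum_j(\phi_j-1)^2$. So some learner $i$ has $3c_i\ge1+2(\phi_i-1)^2-o(1)$.

Pass to a subsequence on which $\phi_i\to\phi$, $g_i\to g$ and $1/(n-1)\to\nu$. All three limits lie in $[0,1]$. By (11), vanishing regret requires
$$\Big(1+\frac{2(\alpha g-1)}{1+\alpha^2g\nu}\Big)^2+2(\alpha\phi-1)^2\ \ge\ 1+2(\phi-1)^2\qquad\text{for all }\alpha\in[0,1].\tag{14}$$

- If $0<g<1$, then (14) fails at $\alpha=1$.
- If $g=1$, the two sides agree at $\alpha=1$. The left side has derivative $4/(1+\nu)+4\phi(\phi-1)\ge1$ there, so (14) fails just below $1$.
- If $g=0$, then $\phi=0$, because $g_i=(n-1)\phi_i^2/A_{-i}\ge\phi_i^2/(1+\lambda)$. Thus $3c_i\ge3-o(1)$. The prediction $p(u)$ after a deviation is continuous and nonnegative on $[0,1]$, with $p(0)=0$. So either $p(u)=1$ for some $u$, or $p(1)\in[0,1)$. In both cases some deviation has $3c\le2$.

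Every case gives a contradiction. ∎

Finally, we return to the surrogate game. By Theorem 5 of Tong et al. (2018), in its equilibrium every learner plays
$$\tilde\theta_n=\arg\min_{\theta\in\Theta}\ \|X\theta-y\|^2+\frac{\beta(n+1)}{2\lambda^2}\|z-y\|^2\|\theta\|^4 .$$

**Theorem 9 (Regret of the Surrogate).** *Fix any $\lambda>0$, a slack $\Theta$, and data with $X^\top y\ne0$ and $\langle z,z-y\rangle\ne0$. The regret $\varepsilon_n$ of $(\tilde\theta_n,\dots,\tilde\theta_n)$ in the original game satisfies*
$$\liminf_{n\to\infty}\varepsilon_n\ge\beta\,\frac{\langle z,z-y\rangle^2}{\|z\|^2}>0 .$$

*Proof.* Comparison with $\theta=0$ shows that the unconstrained minimizer lies in $\Theta$ and tends to $0$. Its first-order condition is
$$\beta(n+1)\lambda^{-2}\|z-y\|^2\|\tilde\theta_n\|^2\,\tilde\theta_n=X^\top(y-X\tilde\theta_n).$$
So $n\|\tilde\theta_n\|^3$ has a positive limit. It follows that $n\|\tilde\theta_n\|^2\to\infty$ and
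$$g_i=\frac{(n-1)\|\tilde\theta_n\|^2}{\lambda+(n-1)\|\tilde\theta_n\|^2}\to1.$$
By (11), the cost of playing $\alpha\tilde\theta_n$ tends to $\beta\|\alpha z-y\|^2+\bar\beta\|y\|^2$. Comparing $\alpha=1$ with $\alpha=\langle z,y\rangle/\|z\|^2$ gives the claim. ∎

On the same instances, Theorem 5 computes a profile with regret $O(1/n)$, and one with regret zero when $\Lambda>9$.

## 6. Conclusion

Existence, symmetry, uniqueness and efficient computation were previously known for a convex surrogate of multi-learner adversarial regression. We have proved them for the original game, under conditions on the attack cost whose orders are optimal for existence and uniqueness. Where exact equilibria can fail to exist, diversified unconstrained models still attain regret of the optimal order $d/n$.

Our results concern pure strategies and require some clean test data, so they do not cover $\beta=1$. We have not optimized the numerical constants. We also do not claim that the rate in Theorem 3, or the term $1/(n\Lambda)$ in Theorem 4, is optimal.

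## References

Bishop, N., Tran-Thanh, L., and Gerding, E. Optimal learning from verified training data. In *Advances in Neural Information Processing Systems*, 2020.

Brückner, M. and Scheffer, T. Stackelberg games for adversarial prediction problems. In *ACM SIGKDD International Conference on Knowledge Discovery and Data Mining*, pp. 547–555, 2011.

Farina, G. and Perdomo, J. C. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026.

Grigoriev, D. and Pasechnik, D. V. Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets. *Computational Complexity*, 14:20–52, 2005. arXiv:cs/0403008.

Harks, T., Henle, M., Klimm, M., Matuschke, J., and Schedel, A. Multi-leader congestion games with an adversary. In *AAAI Conference on Artificial Intelligence*, 2022.

Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

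Liu, K., Oudjane, N., and Wan, C. Approximate Nash equilibria in large nonconvex aggregative games. *Mathematics of Operations Research*, 2023. arXiv:2011.12604.

Mahrous, A. and Di Pietro, R. The reflexivity threshold: A phase transition for multi-agent performative prediction. arXiv:2610.29577, 2026.

Narang, A., Faulkner, E., Drusvyatskiy, D., Fazel, M., and Ratliff, L. J. Multiplayer performative prediction: Learning in decision-dependent games. *Journal of Machine Learning Research*, 24, 2023. arXiv:2201.03398.

Perdomo, J. C., Zrnic, T., Mendler-Dünner, C., and Hardt, M. Performative prediction. In *International Conference on Machine Learning*, 2020.

Rosen, J. B. Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica*, 33:520–534, 1965.

Tong, L., Yu, S., Alfeld, S., and Vorobeychik, Y. Adversarial regression with multiple learners. In *International Conference on Machine Learning*, pp. 4946–4954, 2018. arXiv:1806.02256.

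Wang, J., Chen, H., Jiang, R., Li, X., and Li, Z. Fast algorithms for Stackelberg prediction game with least squares loss. In *International Conference on Machine Learning*, 2021.

Wang, J., Huang, W., Jiang, R., Li, X., and Wang, A. L. Solving Stackelberg prediction game with least squares loss via spherically constrained least squares reformulation. In *International Conference on Machine Learning*, 2022.

Wei, T., Xu, Y., Wang, X., Ho, P.-H., Shankar M. R., B., State, R., and Ottersten, B. Low-complexity algorithm for Stackelberg prediction games with global optimality. arXiv:2604.02676, 2026.
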